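\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{An Elementary Proof of a Refined Vapnik--Chervonenkis Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iosevich, Vagharshakyan and Wyman stated a Vapnik--Chervonenkis inequality with a Gaussian prefactor and an additive error $0.4748/\sqrt n$. Their argument rests on the Berry--Esseen theorem.

We give a self-contained proof that uses only counting and one-variable calculus. It yields the same constant for every sample size $n\ge2$. For $n=1$ the inequality has exceptions, and we determine all of them.
\end{abstract}

\section{Introduction}

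The theorem of Vapnik and Chervonenkis \cite{VC} controls the error of empirical probabilities, simultaneously over a family of events, through the growth function of the family. Iosevich, Vagharshakyan and Wyman \cite{IVW} proposed a version in which Hoeffding's bound \cite{Hoeffding} gives way to a Gaussian tail estimate plus a Berry--Esseen error, with the constant of Shevtsova \cite{Shevtsova}.

We show that their inequality needs no form of the central limit theorem. There are two reasons. First, for a family of more than $n$ sets the bound exceeds $1$, and for a smaller family the growth function just counts the sets. So only the case of one set matters. Second, for one set the binomial tails can be compared with the central terms, and the two add up to $1$. This makes even Stirling's formula unnecessary.

Let $x_1,\dots,x_n$ be independent samples from a probability space $(X,\mathcal B(X),P)$. Given a nonempty family $S\subset\mathcal B(X)$ and $\varepsilon>0$, put
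$$
d_n(A)=\frac1n\sum_{i=1}^n\mathbf 1_{\{x_i\in A\}},
\qquad
B_n(S)=P\left(\sup_{A\in S}|d_n(A)-P(A)|>\varepsilon\right),
$$
using outer probability if necessary. The growth function $m_n(S)$ is the largest number of distinct traces $A\cap\{y_1,\dots,y_n\}$, $A\in S$, over all choices of $y_1,\dots,y_n\in X$.

The following is \cite[Theorem 1.3]{IVW}, with a necessary correction at $n=1$.

\begin{theorem}\label{thm:main}
Let $C=0.4748$. For every $n\ge2$, every $S$ and every $\varepsilon>0$,
\begin{equation}\label{eq:main}
B_n(S)\le m_n(S)\left(\frac{e^{-2n\varepsilon^2}}{\varepsilon\sqrt{2\pi n}}+\frac{C}{\sqrt n}\right).
\end{equation}
For $n=1$, the inequality fails if and only if $S$ consists of one set $A$ and
\begin{equation}\label{eq:exception}
\varepsilon<\min\{P(A),1-P(A)\},
\qquad
\frac{e^{-2\varepsilon^2}}{\varepsilon\sqrt{2\pi}}+C<1.
\end{equation}
\end{theorem}

\begin{remark}
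The statement in \cite{IVW} does not exclude $n=1$, but \eqref{eq:exception} can occur; see Section \ref{sec:coin}. Thus we prove that statement, with its original constant, in every case in which it is true.
\end{remark}

\section{Preliminaries}

\subsection{The growth function}

The first lemma is Bondy's theorem \cite{Bondy}, written in terms of $m_n(S)$.

\begin{lemma}[Bondy]\label{lem:bondy}
We have $m_n(S)\ge\min\{\#S,\,n+1\}$.
\end{lemma}

\begin{proof}
On the empty set there is one trace. As long as two different members of $S$ have the same trace, add a point of their symmetric difference. Each added point increases the number of traces. After at most $n$ steps, either all members of $S$ have different traces or there are at least $n+1$ traces.
\end{proof}

\subsection{A binomial tail bound}

For $t>0$ define
$$
M(t)=\sqrt{\frac2\pi}\,\frac{e^{-t^2/2}}{t},
\qquad
R(t)=1+t\int_0^t e^{(t^2-v^2)/2}\,dv.
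$$
With $t=2\varepsilon\sqrt n$ and $\delta=1/\sqrt n$, the bracket in \eqref{eq:main} equals $M(t)+C\delta$.

The next proof follows the plan of Jacob Bernoulli's proof of the law of large numbers \cite{Bernoulli}, which compares the tails with the centre. We carry it out using de Moivre's formula for partial first moments (see \cite{DZ}). The monotonicity of the sequence $a_k$ below is a discrete analogue of a device used for Stein kernels \cite{NV,Saumard}.

\begin{lemma}\label{lem:binomial}
Let $A\in\mathcal B(X)$, $t=2\varepsilon\sqrt n$ and $\delta=1/\sqrt n$. Then
$$
T:=P\left(|d_n(A)-P(A)|>\varepsilon\right)\le\frac{e^{\delta t}}{R(t)}.
$$
\end{lemma}

\begin{proof}
Put $p=P(A)$ and $q=1-p$. For $k\in\mathbb Z$ let
$$
b_k=P(nd_n(A)=k),\qquad w_k=2\delta(k-np),\qquad I_k=[w_k-\delta,\,w_k+\delta].
$$
The intervals $I_k$ tile the line. We have $T=T_++T_-$, where $T_\pm$ is the sum of the $b_k$ with $\pm w_k>t$. As these inequalities are strict, $T$ is lower semicontinuous in $p$. So we may assume that $p$ is irrational, and then no $w_k$ vanishes.

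\emph{Step 1: a lower bound for each term.} Let $g_k=2\delta kq\,b_k$. The formula $b_k=\binom nk p^kq^{n-k}$ gives $g_{k+1}=2\delta(n-k)p\,b_k$. Hence $g_k-g_{k+1}=w_kb_k$, and $g_k=\sum_{j\ge k}w_jb_j$. For $0\le k<n$,
\begin{equation}\label{eq:ratio}
\frac{g_k}{g_{k+1}}=\frac{k/n}{1-k/n}\cdot\frac{1-p}{p}
\quad
\begin{cases}
\ge e^{2\delta w_k}&\text{if }w_k>0,\\
\le e^{2\delta w_k}&\text{if }w_k<0,
\end{cases}
\end{equation}
because $\log\frac{u}{1-u}$ has derivative at least $4$ and $4(k/n-p)=2\delta w_k$. (The case $k=0$ is trivial.)

Set $a_k=g_ke^{w_k^2/2-\delta w_k}$, so that $a_{k+1}=g_{k+1}e^{w_k^2/2+\delta w_k}$. By \eqref{eq:ratio}, $a_k\ge a_{k+1}$ when $w_k>0$. Also by \eqref{eq:ratio}, for either sign of $w_k$,
\begin{equation}\label{eq:term}
\begin{aligned}
b_k=\frac{g_k-g_{k+1}}{w_k}
&\ge g_{k+1}\frac{e^{2\delta w_k}-1}{w_k}\\
&=a_{k+1}\int_{-\delta}^{\delta}e^{-w_k^2/2-w_ku}\,du
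\ge a_{k+1}\int_{I_k}e^{-v^2/2}\,dv.
\end{aligned}
\end{equation}

\emph{Step 2: the tails against the centre.} Put $s=\max\{t-\delta,0\}$ and $\lambda=te^{t^2/2-\delta t}$. Suppose that $I_k$ meets $(0,s)$, so that $t>\delta$ and $-\delta<w_k<t$. We claim that
$$
b_k\ge\lambda T_+\int_{I_k}e^{-v^2/2}\,dv.
$$
We may assume $T_+>0$. Let $l$ be the first index with $w_l>t$. Then $0\le k<l\le n$ and $w_{k+1}>0$, so $a_{k+1}\ge a_l$. Moreover $a_l\ge\lambda T_+$, since $g_l\ge tT_+$ and $w_l>t>\delta$. The claim now follows from \eqref{eq:term}. Passing to the complement of $A$ gives the same bound with $T_-$ when $I_k$ meets $(-s,0)$.

Consider the function equal to $\lambda T_+e^{-v^2/2}$ on $(0,s)$, to $\lambda T_-e^{-v^2/2}$ on $(-s,0)$, and to zero elsewhere. Its integral over each $I_k$ is at most $b_k$; for an interval meeting both sides, use the larger of the two bounds. That integral vanishes unless $|w_k|<t$. Summing over $k$ and multiplying by $e^{\delta t}$, we get
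\begin{equation}\label{eq:centre}
T\,t\int_0^s e^{(t^2-v^2)/2}\,dv\le e^{\delta t}(1-T).
\end{equation}
The remaining part of $R(t)$ is
$$
1+t\int_s^t e^{(t^2-v^2)/2}\,dv\le 1+t\int_{t-\delta}^t e^{t(t-v)}\,dv=e^{\delta t}.
$$
Multiplying this by $T$ and adding \eqref{eq:centre} gives $TR(t)\le e^{\delta t}$.
\end{proof}

\subsection{A convexity estimate}

The last lemma turns the factor $e^{\delta t}$ into an additive error.

\begin{lemma}\label{lem:convex}
For $t>0$ and $0\le\delta\le1/\sqrt3$,
$$
e^{\delta t}\le R(t)\bigl(M(t)+C\delta\bigr).
$$
\end{lemma}

\begin{proof}
The left side is convex in $\delta$ and the right side is affine, so it suffices to treat the two endpoints. Let
$$
K(t)=M(t)R(t)=M(t)+\sqrt{\frac2\pi}\int_0^te^{-v^2/2}\,dv.
$$
Then $K'=-M/t$ is negative and increasing. Thus $K$ is convex and decreases to $1$, which settles $\delta=0$.

For $\delta=1/\sqrt3$ we have $C\delta>0.274$, so it suffices to show that
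$$
H(t)=K(t)+0.274\,R(t)-e^{t/\sqrt3}
$$
is positive. We have $R'=(R-1)/t+tR\ge tR$, whence $R\ge e^{t^2/2}$ and $R''=2R+tR'\ge2e^{t^2/2}$. Since $t/\sqrt3\le t^2/2+1/6$,
$$
H''(t)\ge\left(0.548-\tfrac13e^{1/6}\right)e^{t^2/2}>0.
$$
So $H$ lies above its tangent lines. At $t=1.14$ we have, to five decimal places,
$$
M=0.36545,\qquad R=3.04052,\qquad e^{t/\sqrt3}=1.93127.
$$
(For $R$ one can use the series $1+t^2+\frac{t^4}{3}+\frac{t^6}{3\cdot5}+\cdots$.) With the formulas for $K'$ and $R'$, these values give $H(1.14)>0.012$ and $0<H'(1.14)<0.005$. The tangent at $1.14$ is therefore positive on $[0,\infty)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Write $\beta(\varepsilon)$ for the bracket in \eqref{eq:main}. It is a decreasing function of $\varepsilon$.

Let $n\ge2$. If $\#S>n$, then Lemma \ref{lem:bondy} gives
\begin{equation}\label{eq:large}
m_n(S)\beta(\varepsilon)\ge\frac{C(n+1)}{\sqrt n}\ge\frac{3C}{\sqrt2}>1,
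\end{equation}
and \eqref{eq:main} holds. If $\#S\le n$, the same lemma gives $m_n(S)=\#S$. By the union bound, it then suffices to prove $T\le\beta(\varepsilon)$ for each fixed set $A$, with $T$ as in Lemma \ref{lem:binomial}. For $n\ge3$, Lemmas \ref{lem:binomial} and \ref{lem:convex} give exactly this:
$$
T\le\frac{e^{\delta t}}{R(t)}\le M(t)+C\delta=\beta(\varepsilon).
$$

The two remaining sample sizes are checked directly. For a single set we may assume $p=P(A)\le1/2$.

\emph{The case $n=2$.} Here $\beta(1/4)>1$, $\beta(3/8)>0.76$, $\beta(1/2)>0.54$, and $\beta>1/3$ everywhere. There is nothing to prove for $\varepsilon<1/4$. For $\varepsilon\ge1/2$ we have $T\le p^2\le1/4$. For $1/4\le\varepsilon<1/2$, inspecting the three values $0,\frac12,1$ of $d_2(A)$ gives
$$
T\le
\begin{cases}
1-(1-p)^2&\text{if }p\le1/4,\\
p^2&\text{if }1/4<p\le\varepsilon,\\
1-2p(1-p)&\text{if }p>\varepsilon.
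\end{cases}
$$
In each case $T\le1-2\varepsilon(1-\varepsilon)$. This is at most $5/8<0.76$ on $[1/4,3/8]$, and at most $17/32<0.54$ on $[3/8,1/2)$.

\emph{The case $n=1$.} If $\varepsilon\ge1$, then $B_1(S)=0$. Otherwise $\beta(\varepsilon)>\beta(1)>1/2$. This proves \eqref{eq:main} when $\#S\ge2$, since then $m_1(S)=2$. It also proves \eqref{eq:main} when $S=\{A\}$ and $\varepsilon\ge p$, since then $B_1(S)\le p\le1/2$. Finally, if $S=\{A\}$ and $\varepsilon<p$, then $B_1(S)=m_1(S)=1$, so \eqref{eq:main} fails precisely when $\beta(\varepsilon)<1$. This is condition \eqref{eq:exception}. \qed

\section{Comparison with earlier work}

The only earlier argument for \eqref{eq:main} that we know is the one in \cite{IVW}. It is brief because it quotes the Berry--Esseen theorem with the constant of \cite{Shevtsova}, whose proof requires Fourier analysis and machine computation. Here that input is replaced by the ratio estimate \eqref{eq:ratio} and one tangent line.

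Our proof also avoids three steps of \cite{IVW} that are not valid as written.
\begin{enumerate}
\item The bound $B_n(S)\le m_n(S)\sup_{A\in S}B_n(\{A\})$ is obtained there by selecting one set for each trace on the sample. But the trace does not determine $P(A)$, and the selected sets are random. The bound is false in general; see Section \ref{sec:infinite}.
\item The Berry--Esseen error for Bernoulli sums is quoted as $C/\sqrt n$, without the factor $(p^2+q^2)/\sqrt{pq}$. No such bound is uniform in $p$: for $p=1/n$ and $n\ge2$, the sum has an atom of mass at least $1/4$.
\item That error is counted once, although two tails are estimated.
\end{enumerate}

The presence of a factor of order $(\varepsilon\sqrt n)^{-1}$ in tail bounds for a single set is well known. Talagrand \cite{Talagrand} obtained such factors for sums of bounded variables. McKay \cite{McKay} and Zhu, Li and Hayashi \cite{ZLH} give accurate binomial estimates that depend on $p$. Lemma \ref{lem:binomial} is useful here because it is uniform in $p$ and is already strong enough at $n=3$.

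\section{Examples}

\subsection{One toss of a fair coin}\label{sec:coin}

Take $n=1$, $S=\{A\}$, $P(A)=1/2$ and $\varepsilon=0.49$. The left side of \eqref{eq:main} is $1$, and the right side is less than $0.98$. Letting $\varepsilon$ increase to $1/2$ shows that a constant valid for all $n\ge1$ must be at least
$$
C_*=1-\sqrt{\frac{2}{\pi e}}=0.5160\ldots.
$$
With $C_*$ in place of $C$, the two conditions in \eqref{eq:exception} are incompatible. Hence $C_*$ is the smallest constant for which \eqref{eq:main} has no exceptions.

\subsection{Infinite families}\label{sec:infinite}

Let $P$ be Lebesgue measure on $[0,1]$, let $S$ be the family of finite sets, and let $\varepsilon<1$. Then $B_n(\{A\})=0$ for every $A\in S$. Yet $B_n(S)=1$, because the sample itself belongs to $S$.

Inequality \eqref{eq:main} holds for this family because its right side exceeds $1$. By \eqref{eq:large} and the case $n=1$, the right side exceeds $1$ for every infinite family, including intervals and half-spaces.

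\section{Discussion and open problems}

The additive term makes \eqref{eq:main} informative only when $\#S<\sqrt n/C$. For finite families our proof also gives a bound without that term. Lemma \ref{lem:binomial}, the inequality $MR\ge1$ and the union bound yield, for all $n\ge1$,
$$
B_n(S)\le\#S\cdot e^{2\varepsilon}\,\frac{e^{-2n\varepsilon^2}}{\varepsilon\sqrt{2\pi n}}.
$$

We have not optimized $C$ for $n\ge2$. Two tosses of a fair coin, with $\varepsilon$ increasing to $1/2$, show that it cannot be smaller than $\sqrt2\left(\frac12-\frac1{e\sqrt\pi}\right)=0.413\ldots$. We leave open whether this value is admissible.

\begin{thebibliography}{99}

\bibitem{Bernoulli}
J. Bernoulli, \emph{Ars Conjectandi}, Part IV, Basel, 1713.

\bibitem{Bondy}
J. A. Bondy, Induced subsets, \emph{J. Combin. Theory Ser. B} 12 (1972), 201--202.

\bibitem{DZ}
P. Diaconis and S. Zabell, Closed form summation for classical distributions: variations on a theme of de Moivre, \emph{Statist. Sci.} 6 (1991), 284--302.

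\bibitem{Hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{IVW}
A. Iosevich, A. Vagharshakyan and E. Wyman, A refinement of Vapnik--Chervonenkis' theorem, arXiv:2601.16411 (2026).

\bibitem{McKay}
B. D. McKay, On Littlewood's estimate for the binomial distribution, \emph{Adv. Appl. Probab.} 21 (1989), 475--478.

\bibitem{NV}
I. Nourdin and F. G. Viens, Density formula and concentration inequalities with Malliavin calculus, \emph{Electron. J. Probab.} 14 (2009), 2287--2309.

\bibitem{Saumard}
A. Saumard, Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one, arXiv:1804.03926 (2018).

\bibitem{Shevtsova}
I. Shevtsova, On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands, arXiv:1111.6554 (2011).

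\bibitem{Talagrand}
M. Talagrand, The missing factor in Hoeffding's inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\bibitem{VC}
V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, \emph{Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{ZLH}
H. Zhu, Z. Li and M. Hayashi, Nearly tight universal bounds for the binomial tail probabilities, arXiv:2211.01688 (2022).

\end{thebibliography}

\end{document}
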